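# Log-barrier annealing with Euler steps: an exponential step-size threshold, and 0–1 programs on which the worst vertex wins

Claude

*Autonomous unpublished manuscript*

**Abstract** Parpas, Rustem and Pistikopoulos minimize a function over a polytope by annealing a diffusion with a logarithmic barrier of weight $\mu$, which they integrate by the explicit Euler method. We ask what this iteration finds when its step $h$ is fixed. We assume small $\mu$, sufficiently slow logarithmic cooling, and a safeguard that accepts strictly feasible steps and replaces the others by points at least $\sqrt{h\mu}$ from the boundary.

If the barrier problems have boundedly many critical points, steps $h\le e^{-(2D+\varepsilon)/\mu}$ give $\varepsilon$-optimal iterates with probability tending to one. Here $D$ is the critical depth, and examples in every dimension show that $2D$ cannot be lowered.

Larger steps can reverse the optimization. On the concave-penalty form of a 0–1 program, with $h$ between an explicit exponentially small bound and a small multiple of $\mu$, the iterates concentrate near vertices that have no worse neighbour. With a large penalty and a coordinatewise safeguard, they concentrate near the global *maximizers* of the 0–1 objective.

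**Keywords** Stochastic global optimization · Simulated annealing · Logarithmic barrier · Euler method · Large deviations · Concave minimization

## 1 Introduction

We consider the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $f$ is twice continuously differentiable, and the feasible set is compact and contains a strictly positive point. Let $f^*$ be the optimal value and $P$ the orthogonal projection onto $\ker A$. Parpas, Rustem and Pistikopoulos [12] proposed to fix $\mu>0$ and follow the Stochastic Differential Equation (SDE)

$$dX=P[-\nabla f(X)+\mu X^{-1}]\,dt+\sqrt{2T(t)}\,P\,dB,\qquad T(t)=\frac{c}{\log(2+t)}. \tag{1.2}$$

Their analysis concerns (1.2), while their computations use its explicit Euler discretization. They note that positivity would require a prohibitively small step, and they enforce it by safeguards instead. This raises a question: *if feasibility is enforced separately, how small must the step be, and what does the method find when the step is larger?*

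Near a boundary minimizer the active slacks are of order $\mu$, and the barrier has curvature of order $1/\mu$. One would therefore expect a step $h$ equal to a small multiple of $\mu$ to suffice. This is false, for the following reason.

An iterate at distance $t$ from a facet is pushed a distance $h\mu/t$. If the noise brings it to $t\approx h\mu$, the next step throws it across the polytope, over any hill in between, without violating a constraint. The energy needed for this is about

$$\ell=\frac\mu2\log\frac\mu h . \tag{1.3}$$

A large Lagrange multiplier holds the iterate closer to the facet, and so makes the throw cheaper. When $f$ is a concave quadratic along an edge, the better endpoint has the larger multiplier. The throws therefore favour the worse endpoint.

The convergence of annealed diffusions is classical [3, 9]. The relevant constant, introduced by Hajek [8] for finite spaces, is the *critical depth* $D$. It is the infimum of the numbers $H\ge0$ such that every feasible $x$ can be joined to a global minimizer by a feasible path on which $f\le f(x)+H$.

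Explicit discretizations with decreasing steps were analyzed by Gelfand and Mitter [7], and by Tang and Zhou [15] for globally Lipschitz gradients. For superlinear drifts, explicit schemes can diverge to infinity [10, 14]. Wang and Zhu [17] exhibit this under annealing, and prove convergence for an implicit scheme. For barriers, Chok and Petzinna [4] point out that discretized paths can cross the boundary, and they change the metric of the diffusion. Curtis et al. [5] keep stochastic interior-point iterates in an inner neighbourhood of the feasible set, in the setting of local optimization.

It is known that a perturbed system selects the ground states of a quasi-potential, and that these need not minimize the objective [1, 6, 11, 16]. Our arguments use ideas from that theory. We know of no earlier result giving the step-size threshold, or the selected states, for an explicit scheme with a logarithmic barrier.

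Our contribution is as follows. All statements assume that $\mu$ is small and fixed, and that cooling is logarithmic with a large enough constant. The first three assume the safeguard described in the abstract.

1. If the barrier problems have boundedly many critical points, then $h\le e^{-(2D+\varepsilon)/\mu}$ gives $\varepsilon$-optimality on every polytope (Proposition 4.3).
2. For concave-penalty 0–1 programs and an explicit range of larger steps, we find the cost of leaving a vertex up to $o(\mu)$ (Proposition 3.3). The iterates concentrate near local maximizers of the 0–1 objective (Proposition 5.2). If the penalty is large and the safeguard is coordinatewise, they concentrate near its global maximizers (Proposition 5.3).
3. In every dimension there are instances on which the outcome switches from the best vertex to the worst at $h=e^{-(2D+o(1))/\mu}$ (Corollary 5.4).
4. Under the hypothesis of item 1, projecting *every* step onto a slightly smaller polytope gives $\varepsilon$-optimality with $h$ proportional to $\mu$ (Proposition 4.2).

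Section 2 defines the iteration, and Sect. 3 computes the cost of leaving a vertex. Section 4 proves convergence for small steps, and Sect. 5 proves the reversal. One probabilistic lemma is proved in the Appendix. No result of [12] is used.

## 2 Discretized SDE

Identify $\{Ax=b\}$ isometrically with $\mathbb R^d$, $d\ge1$. After dropping constant coordinates and rescaling the others, the feasible set becomes $K=\{s_i\ge0,\ 1\le i\le n\}$, where each $s_i$ is affine with unit gradient. Put

$$s=\min_i s_i,\qquad K_r=\{s\ge r\},\qquad \psi=-\mu\sum_i\log s_i,\qquad w=f+\psi .$$

Starting from any interior point $X_0$, the Euler method forms the trial points

$$Y_k=\Phi(X_k)+e_k,\qquad \Phi(x)=x-h\nabla w(x),\qquad e_k=\sqrt{2hT_k}\,\xi_k . \tag{2.1}$$

The process $(X_k)$ is adapted to a filtration $(\mathcal F_k)$. Each $\xi_k$ is standard Gaussian, $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. We assume the following.

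**A1.** $T_k$ is nonincreasing and $T_k\log k\to c\in(0,\infty)$.

**A2.** If $Y_k\in\operatorname{int}K$, then $X_{k+1}=Y_k$. Otherwise $X_{k+1}\in K_{\sqrt{h\mu}}$.

In the second case the choice may be random and may depend on the whole past. Projection onto $K_{\sqrt{h\mu}}$, a restart, and a return to the last iterate in that set are all allowed.

The letter $C$ denotes constants that may depend on $K$, $f$ and a fixed tolerance $\varepsilon$, but not on $\mu$ or $h$. Both $\mu$ and $h/\mu$ are small throughout, and $o(\cdot)$ refers to the limit in which they tend to zero. We write $\mathbb P_j,\mathbb E_j$ for conditioning on $\mathcal F_j$. Estimates involving them are asserted for fixed $\mu,h,c$ and all large $j$, uniformly in the past, with $T=T_j$.

The *action* of a noise vector is $I(e)=|e|^2/(4h)$. The action of a sequence $x_{k+1}=\Phi(x_k)+e_k$ is $\sum I(e_k)$. We use two standard Gaussian estimates.

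**G1.** Fix $m$, $H$ and $\eta>0$. Any given $m$ consecutive noise vectors from time $j$ onward have total action at least $H$ with probability at most $e^{-(H-\eta)/T}$.

**G2.** Suppose that from each point of a compact set some finite sequence in $\operatorname{int}K$, of action less than $H$, leads to an open set $O$. Then there is $m$ such that, from any state in that compact set at time $j$, the chain visits $O$ within $m$ steps with probability at least $e^{-H/T}$.

The first is a chi-squared tail bound. For the second, each sequence still works after a small change of its starting point and noise. Take a finite cover and bound the Gaussian density from below.

Fix $x^\circ$ with $r_0=s(x^\circ)>0$. The contraction $\pi_\theta(x)=(1-\theta)x+\theta x^\circ$ maps $K$ into $K_{\theta r_0}$. Also,

$$\langle\nabla\psi(x),x-x^\circ\rangle=\mu\sum_i\Big(\frac{s_i(x^\circ)}{s_i(x)}-1\Big)\ge\mu\Big(\frac{r_0}{s(x)}-n\Big). \tag{2.2}$$

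Together with direct differentiation, this gives

$$\frac{\mu}{Cs}-C\le|\nabla w|\le C+\frac{n\mu}{s},\qquad -C\preceq\nabla^2w\preceq C+\frac{n\mu}{s^2}. \tag{2.3}$$

Finally, $w\ge f-C\mu$ everywhere, and $w\le f+o(1)$ on $K_{\mu/C}$.

**Lemma 2.1** *There is a constant $C_0$ such that all critical points of $w$ lie in $K_{\mu/C_0}$ and the following holds. If $C_0\sqrt{h\mu}\le r\le\mu$ and $x\in K_r$, then the orbit $x_k=\Phi^k(x)$ stays in $K_{r/C_0}$, $w(x_k)$ is nonincreasing, and $\nabla w(x_k)\to0$.*

*Proof* The first claim follows from (2.3). Put $G_k=|\nabla w(x_k)|$ and $\Gamma=C\mu/r\ge\max(1,G_0)$. Suppose that $G_k\le C'\Gamma$ for $k\le l$, where $C'$ is chosen below.

By (2.3), these $x_k$ lie in $K_{r'}$ with $r'=r/(CC')$. If $C_0$ is large compared with $C'$, the steps have length at most $r'/2$, and $h\|\nabla^2w\|\le1$ on $K_{r'/2}\subset K_{r/C_0}$. Hence, for $k\le l$,

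$$G_{k+1}\le(1+Ch)G_k,\qquad w(x_{k+1})\le w(x_k)-hG_k^2/2 .$$

Since $w(x)-\min w\le C+n\mu\log(1/r)\le C\Gamma$, at most $C/h$ of these indices have $G_k\ge\Gamma$. Thus $G_{l+1}\le\Gamma(1+Ch)^{1+C/h}\le C'\Gamma$, for a constant $C'$ independent of $C_0$. The lemma follows by induction. □

**Lemma 2.2** *Let $r=C_0\sqrt{h\mu}$. From any state at time $j$, the chain visits $K_r$ within two steps with probability at least $e^{-C\mu/T}$.*

*Proof* By (2.3), $|\Phi(x)-x|\le C'\sqrt{h\mu}$ on $K_{\sqrt{h\mu}}$ for some constant $C'$.

Suppose first that $\Phi(X_j)$ is within $C'\sqrt{h\mu}$ of $K$. Using $\pi_\theta$, we find a ball of radius $\sqrt{h\mu}$ in $K_r$, within $C\sqrt{h\mu}$ of $\Phi(X_j)$. The next iterate falls in it with probability at least $e^{-C\mu/T}$.

Otherwise, by convexity, $Y_j\notin K$ with probability at least $1/2$. Then A2 puts the chain in the first case. □

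## 3 The cost of leaving a vertex

Let $q$ be a real function on $\{0,1\}^d$, extended multilinearly. Write $v^i$ for the vertex $v$ with its $i$th coordinate flipped, and put $Q=\max_{v,i}|q(v^i)-q(v)|$. The usual concave penalty [13] turns the minimization of $q$ into

$$\min_{x\in[0,1]^d}\ f(x)=q(x)+\Lambda\sum_i x_i(1-x_i),\qquad \Lambda>Q. \tag{3.1}$$

With slack variables this has the form (1.1), and an Euler step $\Delta t$ for (1.2) is (2.1) with $h=\Delta t/2$.

The local minimizers of (3.1) are the vertices. The Lagrange multipliers at $v$ are

$$z_i(v)=\Lambda+q(v^i)-q(v)>0 .$$

In this section and in Sect. 5 we fix $\varepsilon>0$ and assume

$$\ell\le D_0-\varepsilon,\qquad\text{where } D_0=\frac{(\Lambda-Q)^2}{4\Lambda}. \tag{3.2}$$

Put $F(t)=(\Lambda-Q)t-\Lambda t^2$. Fix $t^*\in(0,1/2)$ with $F'(t^*)>0$ and $F(t^*)\ge D_0-\varepsilon/2$.

At a vertex $v$ we use local coordinates: $t_i=x_i$ if $v_i=0$, and $t_i=1-x_i$ if $v_i=1$. Each coordinate of $\Phi$ then has the form

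$$\Phi_z(t)=t-h\zeta+\frac{h\mu}{t},\qquad \zeta=z-2\Lambda t+\frac{\mu}{1-t}.$$

The *slope* $z=\Lambda+\partial q/\partial t_i$ lies in $[\Lambda-Q,\Lambda+Q]$ and does not depend on $t_i$. It equals $z_i(v)+O(\max_{l\ne i}t_l)$.

In the variable $u=t/\sqrt{h\mu}$, a step with noise $\sqrt{h\mu}\,\hat e$ reads

$$u'=u+\frac1u-\zeta\sqrt{h/\mu}+\hat e, \tag{3.3}$$

and has action $\mu\hat e^2/4$. This suggests the step cost

$$\chi_\beta(u,u')=\tfrac14\big(u-u'+1/u-\beta\big)_+^2 .$$

For $u\ge1$, let $g(u)$ be the infimum of $\sum\chi_0(u_k,u_{k+1})$ over all sequences with $u=u_0>\dots>u_{m-1}\ge1$ and $u_m=0$.

**Lemma 3.1** *Let $V_\beta(u)=\beta u-\log u-u^{-2}$. If $3\le u'\le u$ and $0\le\beta\le1/u$, then*

$$\chi_\beta(u,u')\ge V_\beta(u')-V_\beta(u). \tag{3.4}$$

*Moreover, $\gamma=\lim_{u\to\infty}(g(u)-\log u)-1$ exists and is finite.*

*Proof* Put $\Delta=u-u'$ and $p=1/u-\beta$. Since $\chi_\beta=p\Delta+(\Delta-p)^2/4$, inequality (3.4) is equivalent to

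$$\log\frac u{u'}-\frac\Delta u\le\frac{(\Delta-p)^2}{4}+\Big(\frac1{u'^2}-\frac1{u^2}\Big).$$

The left side is at most $\Delta^2/(2u'^2)$. If $\Delta\le2/u$, this is at most $\Delta/(uu'^2)$, which is at most the last bracket. If $\Delta>2/u$, it is at most $\Delta^2/16\le(\Delta-p)^2/4$.

Now let $u>R\ge3$, and descend from $u$ by steps $u'=\max(u-1/u,R)$. A full step costs $u^{-2}\le\log(u/u')$, and the last step costs at most $R^{-2}$. Therefore

$$g(u)-\log u\le g(R)-\log R+R^{-2},$$

so the limit exists in $[-\infty,\infty)$.

For any admissible sequence from $u$, let $u_*$ be its last point that is at least $3$. By (3.4), the sequence costs at least $\log u-\log u_*-1/9+(u_*-3)^2/4$. Hence the limit is finite. □

Let $[z_-,z_+]\subset[\Lambda-Q,\Lambda+Q]$. A *scalar path* is a sequence $t_{k+1}=\Phi_{z_k}(t_k)+e_k$ with $z_k\in[z_-,z_+]$, whose points lie in $[h,t^*]$, except possibly the last. Define the *core*

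$$\mathcal C(z_-,z_+)=\big[(1-\sqrt\mu)\,\mu/z_+,\ (1+\sqrt\mu)\,\mu/z_-\big].$$

**Lemma 3.2** *The following hold uniformly in $z_\pm$.*

*(i) Noiseless scalar paths remain in $[h,t^*]$. After a number of steps that does not depend on the path, they remain within $C\mu^2$ of $[\mu/z_+,\mu/z_-]$. For every $H$, every sufficiently long scalar path avoiding the core has action at least $H$.*

*(ii) A scalar path from the core that ends below $h$ has action at least $\ell+\mu(\gamma-\log z_+)-o(\mu)$.*

*(iii) A scalar path from the core that ends above $t^*$ has action at least $F(t^*)-o(1)$.*

*(iv) For fixed $L\ge1$, a scalar path from the core that ends outside $[\mu/L,L\mu]$ has action at least $\mu(\log L-C)$, with $C$ independent of $L$.*

*Proof* (i) On $[h,t^*]$ we have $\zeta\ge F'(t^*)>0$. Hence $2\sqrt{h\mu}-Ch\le\Phi_z(t)\le t+\mu$, and $\Phi_z(t)\le t$ when $t\ge C\mu$. So $\Phi_z$ maps $[h,t^*]$ into $[\sqrt{h\mu},t^*]$.

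On the latter interval $\Phi_z(t)$ increases with $t$ and decreases with $z$, and each fixed point equals $\mu/z+O(\mu^2)$. After one step, a noiseless path therefore lies between the orbit of $\sqrt{h\mu}$ under $\Phi_{z_+}$ and the orbit of $t^*$ under $\Phi_{z_-}$. Both orbits converge to fixed points.

By uniform continuity, there are $m_0$ and $\eta>0$ such that every path of $m_0$ steps with action below $\eta$ ends in the core. Cutting a long path into such blocks proves the last claim.

(ii) Put $\beta=(z_++2\mu)\sqrt{h/\mu}$. By (3.3), the action is at least $\mu\sum\chi_\beta(u_k,u_{k+1})$. Here $u_0\ge\bar u_0:=(1-\sqrt\mu)/\beta$, and the final point satisfies $u_m<\sqrt{h/\mu}$.

For $0<k<m$, put $\bar u_k=\max(1,\min(\bar u_0,u_1,\dots,u_k))$. Replace each nonfinal $u_k$ by $\bar u_k$ and delete repetitions. This does not increase the sum, because $u+1/u$ is smallest at $1$ and increases on $[1,\infty)$.

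Fix a large $R$, and let $u_*$ be the last point of the new sequence that is at least $R$. By (3.4), the steps up to $u_*$ cost at least

$$\log(1/\beta)-1-\log u_*-R^{-2}-o(1).$$

If $u_*>2R$, the next step costs at least $u_*^2/16\ge\log u_*+\gamma+1$. If $u_*\le2R$, each remaining step costs at least $(1-2R\beta-\sqrt{h/\mu})^2$ times its $\chi_0$-cost, with the final point replaced by $0$. These steps therefore cost at least $g(u_*)-o(1)$.

Since $R$ is arbitrary, the sum is at least $\log(1/\beta)+\gamma-o(1)$. Finally, $\mu\log(1/\beta)=\ell-\mu\log z_++o(\mu)$.

(iii) For $0<\vartheta\le F'(t^*)/2$, the function $\tilde F(t)=F(t\wedge t^*)-\vartheta\,(t\wedge t^*)$ is concave and nondecreasing. If $t_k\ge\mu/\vartheta$ and $p=F'(t_k)-\vartheta$, then

$$\tilde F(t_{k+1})-\tilde F(t_k)\le p\,(e_k-hp)\le I(e_k).$$

If $t_k\le\mu/\vartheta$, as holds for $k=0$, then

$$\tilde F(t_{k+1})\le\Lambda(\mu/\vartheta+\mu+|e_k|)\le C\mu/\vartheta+I(e_k).$$

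Sum from the last step of the second kind. The action is at least $\tilde F(t_m)-C\mu/\vartheta$. Taking $\vartheta=\sqrt\mu$ proves (iii).

(iv) For an exit on the right, use the last bound with $\vartheta=F'(t^*)/2$. It gives $L\mu/C-C\mu$. For an exit on the left, truncate the running minimum in (ii) at $L^{-1}\sqrt{\mu/h}\ge3$ instead of $1$, and apply (3.4). □

We now return to the cube. In the local coordinates of $v$, define

$$W_v=[h,t^*]^d,\qquad B_v=\prod_i\mathcal C(z_i(v),z_i(v)),\qquad B=\bigcup_vB_v .$$

Every point of $B_v$ is within $C\mu$ of $v$. Let $\tau_j$ be the first time $k>j$ with $X_k\in B$.

Apply Lemma 3.2(i) first with the full range of slopes, and then with slopes $z_i(v)+O(\mu)$. This shows that noiseless orbits in $W_v$ stay there and enter $\operatorname{int}B_v$ in a bounded number of steps. The block argument then gives an $m$ such that

$$\text{every sequence of $m$ consecutive points in }W_v\setminus B_v\text{ has action above }D_0+1. \tag{3.5}$$

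If $z=z_i(v)+O(\mu)$, the drift points strictly inward at both ends of $\mathcal C(z_i(v),z_i(v))$. By monotonicity, $\Phi_z$ maps this core into its interior. In particular, $\Phi(B_v)\subset\operatorname{int}B_v$.

Suppose that $X_j\in B_v$. Let $\mathcal E_i$ be the event that some $Y_k$ with $j\le k<\tau_j$ lies outside $W_v$, and that the first such point has $t_i\notin[h,t^*]$. If none of the events $\mathcal E_i$ occurs, the next visit to $B$ is in $B_v$.

**Proposition 3.3** *For problem (3.1), assume A1, A2 and (3.2), and put*

$$J_i(v)=\frac\mu2\log\frac\mu h+\mu\big(\gamma-\log z_i(v)\big).$$

*There is $m$ such that, whenever $X_j\in B_v$,*

$$\mathbb P_j(\mathcal E_i)\le e^{-(J_i(v)-o(\mu))/T}, \tag{3.6}$$

$$\mathbb P_j(X\text{ visits }B_{v^i}\text{ within $m$ steps})\ge e^{-(J_i(v)+o(\mu))/T}. \tag{3.7}$$

*Proof* For (3.6), by G1 it suffices to show that on $\mathcal E_i$ the first $m$ steps have action at least $J_i(v)-o(\mu)$. By (3.5), we may assume that the exit occurs during these steps. The safeguard is not used before the exit.

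Fix a large $L$. Suppose first that all the other coordinates stay in $[\mu/L,L\mu]$ before the exit. Then coordinate $i$ has slopes $z_i(v)+O(L\mu)$, and the claim follows from Lemma 3.2(ii), (iii) and (3.2).

Otherwise, another coordinate contributes at least $\mu(\log L-C)$, by Lemma 3.2(iv). Coordinate $i$ still contributes at least $\ell-C\mu$. For large $L$ the sum exceeds $J_i(v)$.

For (3.7) we use G2, with noise in coordinate $i$ only. The other coordinates stay in their cores while $t_i=O(\mu)$. Put

$$z=z_i(v),\qquad \beta=z(1-3\sqrt\mu)\sqrt{h/\mu},\qquad p(u)=1/u-\beta .$$

At and below the initial value of $u$ we have $p(u)\ge2z\sqrt h$. The drift in (3.3) lies between $p(u)-4z\sqrt h$ and $p(u)$, so its absolute value is at most $p(u)$.

Fix $R\ge3$ and descend by steps $u'=\max(u-p(u),R)$. A full step has action at most $\mu p(u)^2\le\mu\int_{u'}^up$. Hence we reach $R$ with action at most

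$$\mu\big(\log(1/\beta)-1-\log R+R^{-2}+o(1)\big).$$

Next follow a fixed sequence from $R$ whose $\chi_0$-cost is at most $g(R)+R^{-2}$. Replace its endpoint $0$ by a value $t_i\in(h\mu/2,2h\mu)$ from which the next noiseless step leads to $t_i=1-\mu$. Such a value exists by the intermediate value theorem. This part has action at most $\mu(g(R)+R^{-2}+o(1))$.

After that noiseless step the point lies in $W_{v^i}$, and its orbit enters $\operatorname{int}B_{v^i}$. All the points used are strictly feasible. Since $R$ is arbitrary, the total action is at most $J_i(v)+o(\mu)$. □

Thus, in the range (3.2), the cost of leaving a vertex depends on $f$ only through the multipliers, up to $o(\mu)$.

## 4 Convergence of the method

The next lemma turns estimates of transition probabilities into convergence. It is a version of the comparison arguments of [6, Chap. 6] that needs neither time homogeneity nor the Markov property.

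Let $(X_k)$ be an adapted process. Let $B_0,\dots,B_N$ be disjoint measurable sets with union $B$, and let $\tau_j$ be the first visit to $B$ after time $j$. For $S\subset\{1,\dots,N\}$, write $B_S=\bigcup_{a\in S}B_a$.

**Lemma 4.1** *Assume A1. Fix real numbers $U_0,\dots,U_N$, positive numbers $\Theta,\varepsilon_1,\eta$, and an integer $m$. For each nonempty $S\subset\{1,\dots,N\}$, let $a_S\in S$ and $H_S\le\Theta+\min_{a\in S}U_a$ be given. Suppose that the following hold for all large $j$.*

*(C1) The quantity $\mathbb E_j[(\tau_j-j)\wedge j]$ is at most $e^{\Theta/T}$. It is at most $e^{\varepsilon_1/T}$ if $X_j\in B$, and at most $1+e^{-\eta/T}$ if $X_j\in B_0$.*

*(C2) If $X_j\in B_b$ with $b\notin S$, the next visit to $B$ is in $B_S$ with probability at most $e^{-(H_S-U_b-\varepsilon_1)/T}$.*

*(C3) If $X_j\in B_{a_S}$, the process visits $B\setminus B_S$ within $m$ steps with probability at least $e^{-(H_S-U_{a_S}+\varepsilon_1)/T}$.*

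*Suppose also that, for some $\alpha<1$,*

$$U_a-U_0>4(N+1)\varepsilon_1\quad(a\ge1),\qquad \Theta+4(N+1)\varepsilon_1<\alpha c .$$

*Then, with $M=\lfloor k^\alpha\rfloor$, we have $\mathbb P_{k-M}(X_k\notin B_0)\to0$ uniformly as $k\to\infty$.*

*Proof* See the Appendix. □

For the rest of this section $K$ and $f$ are general, subject to one assumption.

**A3.** There is $N$ such that $w$ has at most $N$ critical points for every small $\mu$.

We first study the iteration

$$\bar X_{k+1}=\Pi\big(\Phi(\bar X_k)+e_k\big), \tag{4.1}$$

where $\Pi$ is the Euclidean projection onto $K_\rho$. It alters some feasible steps, so it does not satisfy A2. The use of an inner neighbourhood follows the idea in [5].

**Proposition 4.2** *Assume A1 and A3. For every $\varepsilon>0$ there is $\delta>0$ such that, if*

$$\mu\le\delta,\qquad 0<\rho\le\delta\mu,\qquad h\le\delta\rho^2/\mu,\qquad c\ge D+\varepsilon,$$

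*then $\mathbb P(f(\bar X_k)>f^*+\varepsilon)\to0$. The convergence is uniform over starting states in $K_\rho$ and starting times up to $k-\lfloor k^\alpha\rfloor$, where $\alpha=(D+\varepsilon/4)/c$.*

In particular, $\rho=\delta\mu$ permits $h=\delta^3\mu$.

*Proof* On $K_\rho$ we have $h(\|\nabla^2f\|+\|\nabla^2\psi\|)\le\kappa:=C\delta$. Let $\varphi$ be $w$ or $\psi$. For $x\in K_\rho$, put $x'=\Pi(x-h\nabla\varphi(x)+e)$ and $\Delta=x'-x$. The projection inequality gives $h\langle\nabla\varphi(x),\Delta\rangle\le\langle e,\Delta\rangle-|\Delta|^2$. Hence, for $0\le\theta\le1$,

$$\varphi(x+\theta\Delta)-\varphi(x)\le\frac\theta h\big(|e||\Delta|-(1-\kappa)|\Delta|^2\big)\le\frac{I(e)}{1-\kappa}. \tag{4.2}$$

A fixed point of $\Pi\circ\Phi$ on $\partial K_\rho$ would satisfy $\langle\nabla w(x),x-x^\circ\rangle\le0$, contrary to (2.2). So a noiseless step strictly decreases $w$, except at its critical points.

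*The sets.* Put $\omega=\varepsilon/(8(N+1))$ and $\varepsilon_1=\omega/(5(N+1))$. Choose an interval $[E,E+\omega]\subset[f^*+\varepsilon/4,f^*+\varepsilon/2]$ containing no critical value of $w$. Put

$$B_0=\{x\in K_\rho:w(x)\le E\},\qquad U_0=E .$$

On $B_0$ we have $f\le f^*+\varepsilon$.

Around each critical point $x_a\notin B_0$, take a closed ball $B_a\subset K_{\mu/(2C_0)}$ of radius at most $\mu$, and put $U_a=w(x_a)$. Take the balls disjoint from each other and from $B_0$. Make them so small that $w$ varies by less than $\varepsilon_1/4$ on each, and that any step within one ball has action below $\varepsilon_1/4$.

Let $H_S$ be the infimum of $\max f$ over continuous paths in $K$ from $B_S$ to $B\setminus B_S$. For every global minimizer $x^*$ we have $\pi_\mu(x^*)\in B_0$. Therefore $H_S\le U_a+D+\varepsilon_1$ for $a\in S$. With $\Theta=D+\varepsilon_1$, the numerical hypotheses of Lemma 4.1 hold.

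*Conditions (C1) and (C2).* By compactness there is $\eta>0$ such that a step with $|e|\le\eta$ keeps $B_0$ invariant, and lowers $w$ by at least $\eta$ if it starts outside $B$. Put $\lambda=1-2\kappa$ and let $k\ge j$. Recall that $I(e_k)\le T|\xi_k|^2/2$. By (4.2),

$$\mathbb E_k\,e^{\lambda(w(\bar X_{k+1})-w(\bar X_k))/T}$$

is bounded by a constant $C_\kappa$. Splitting at $|e_k|=\eta$ shows that it is at most $1/2$ when $\bar X_k\notin B$. Consequently,

$$\mathbb E_j\big[e^{\lambda w(\bar X_k)/T};\,k<\tau_j\big]\le2C_\kappa\,2^{-(k-j)}e^{\lambda w(\bar X_j)/T}. \tag{4.3}$$

Since $w$ is bounded on $K_\rho$, this gives $\mathbb E_j(\tau_j-j)=O(1/T)$ as $j\to\infty$. Leaving $B_0$ in one step has probability exponentially small in $1/T$. This proves (C1).

For (C2), the polygon through the iterates must reach $w\ge H_S-C\mu$ in order to arrive in $B_S$. By (4.2), (4.3) and Markov's inequality, this happens by time $\tau_j$ with probability at most

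$$4C_\kappa^2\,e^{-\lambda(H_S-C\mu-w(\bar X_j))/T}.$$

Since $|H_S-U_b|\le C$, condition (C2) follows when $\delta$ is small.

*Condition (C3).* Take a path from $B_S$ to $B\setminus B_S$ on which $f\le H_S+\mu$, and apply $\pi_\mu$ to it. Whenever an original endpoint lies in a ball, join the new endpoint to the centre of that ball. The resulting path lies in $K_{\mu/C}$ and satisfies $w\le H_S+o(1)$.

By Lemma 2.1, the $\Phi$-orbit of each of its points stays in $\operatorname{int}K_\rho$. It converges to a critical point, because its steps tend to zero and the critical set is finite. For the first point the limit lies in $B_S$. For the last point it does not, since that point is either the centre of another ball or satisfies $w\le E+o(1)$.

Hence the path contains arbitrarily close points $y,y'$ such that the orbit of $y$ tends to some $x_a$ with $a\in S$, while the orbit of $y'$ enters the interior of $B\setminus B_S$. Choose them so that the step from $y$ to $\Phi(y')$ has action below $\varepsilon_1/4$, and put $a_S=a$.

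Write $y_k=\Phi^k(y)$. The reversed step from $y_{k+1}$ to $y_k$ needs noise $h(\nabla w(y_k)+\nabla w(y_{k+1}))$. By (4.2), its action is at most

$$(1+\kappa)^2h|\nabla w(y_k)|^2\le(1+C\kappa)\big(w(y_k)-w(y_{k+1})\big).$$

From any point of $B_a$, step onto the orbit of $y$ inside $B_a$. Follow it backward to $y$, step to $\Phi(y')$, and continue without noise. The total action is less than $H_S-U_a+\varepsilon_1$. The projection is inactive along this sequence, so G2 gives (C3). Lemma 4.1 completes the proof. □

**Proposition 4.3** *Assume A1–A3. For every $\varepsilon>0$ there is $\mu_0>0$ such that, if*

$$\mu\le\mu_0,\qquad h\le e^{-(2D+\varepsilon)/\mu},\qquad c\ge D+\varepsilon,$$

*then $\mathbb P(f(X_k)\le f^*+\varepsilon)\to1$.*

*Proof* Fix a small $\delta$ for which Proposition 4.2 holds, and put $\rho=\sqrt{h\mu/\delta}$. For small $\mu$ we have $\rho<\mu^2\le\delta\mu$. Keep $\kappa$ and $\alpha$ as above. We show that $\bar X$ rarely touches $\partial K_\rho$.

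A step of (4.1) is a projected step for $\psi$ with noise $\tilde e=e-h\nabla f(x)$, and

$$I(\tilde e)\le(1+\kappa)I(e)+Ch/\kappa .$$

By (4.2), the step increases $\psi$ by at most $(1+C\kappa)I(e)+Ch/\kappa$.

Close to the boundary we can say more. The projection inequality, tested at $x^\circ$, gives

$$h\langle\nabla\psi(x),x-x^\circ\rangle\le C(|\Delta|+|\tilde e|),$$

because $h|\nabla\psi|\le C$ on $K_\rho$. If $s(x)<\mu^2$, then (2.2) yields $|\Delta|^2+|\tilde e|^2\ge h^2/(C\mu^2)$. In that case (4.2) gives, for small $\mu$,

$$\psi(x')-\psi(x)\le\frac{I(\tilde e)}{1-2\kappa}-\frac{\kappa|\Delta|^2}{h}\le(1+C\kappa)I(e)-h .$$

On $K_{\mu^2}$ we have $\psi\le2n\mu\log(1/\mu)=o(1)$. Taking $\lambda=1-C'\kappa$ with a suitable constant $C'$, we obtain, for $i\ge j$,

$$\mathbb E_i\,e^{\lambda\psi(\bar X_{i+1})/T}\le\tfrac12e^{\lambda\psi(\bar X_i)/T}+e^{o(1)/T}.$$

On $\partial K_\rho$ we have $\psi\ge\mu\log(1/\rho)-C\mu\ge D+\varepsilon/2-o(1)$. Therefore, if $\delta$ is small enough and $\bar X_j\in K_{\mu^2}$,

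$$\mathbb P_j(\bar X_i\in\partial K_\rho)\le e^{-(D+\varepsilon/3)/T}\qquad(i\ge j). \tag{4.4}$$

Now put $M=\lfloor k^\alpha\rfloor$. By Lemmas 2.1 and 2.2 and G2, the chain $X$ reaches $K_{\mu^2}$ from any state, in a bounded number of steps, with probability at least $e^{-C\mu/T}$. Since $C\mu<\alpha c$, it does so during $[k-2M,k-M]$ with probability tending to one.

At the first such time, start $\bar X$ from the same point with the same noise. The two chains agree until $\bar X$ touches $\partial K_\rho$. By (4.4), the probability that this happens by time $k$ is at most $2Me^{-(D+\varepsilon/3)/T_{k-2M}}$. This tends to zero because $\alpha c=D+\varepsilon/4$. Proposition 4.2 now gives the result. □

## 5 Binary test problems

We return to problem (3.1) and the notation of Sect. 3. Assumption A3 is not needed.

**Lemma 5.1** *Assume A1, A2, (3.2) and $c\ge D_0$. There is a constant $C_1$ such that, with $M_0=\lceil e^{C_1\mu/T}\rceil$ and from any state,*

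$$\mathbb P_j(\tau_j>j+M_0)\le\exp(-e^{\mu/T}),\qquad \mathbb E_j[(\tau_j-j)\wedge j]\le2M_0 .$$

*If $X_j\in B$, the expectation is at most $1+e^{-\eta/T}$ for some $\eta>0$.*

*Proof* A critical point of $w$ that lies in some $W_v$ is fixed by $\Phi$, so it lies in $\operatorname{int}B_v$. Any other critical point has a coordinate in $(t^*,1-t^*)$. There $\partial_{ii}w=-2\Lambda+O(\mu)<0$, so the point is not a local minimizer.

The gradient of $w$ is rational, so its zero set is semialgebraic. Such a set is a finite union of connected smooth manifolds [2, Sect. 2.9]. Hence $w$ has finitely many critical values.

By Lemma 2.1, an orbit from $K_{C_0\sqrt{h\mu}}$ accumulates at a critical point. If that point is not in $\operatorname{int}B$, a step of arbitrarily small action takes us below its level. After finitely many repetitions we reach $\operatorname{int}B$, with total action less than $\mu$.

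By G2 and Lemma 2.2, the chain therefore reaches $B$ from any state, in a bounded number of steps, with probability at least $e^{-C\mu/T}$. After enlarging $C$, this holds for all starting times in $[j,2j]$. Since $C_1\mu<c$, we have $M_0\le j$, and repeated trials give the first two bounds.

Now let $X_j\in B_v$. Because $\Phi(B_v)\subset\operatorname{int}B_v$, the probability of $\tau_j>j+1$ is exponentially small in $1/T$. By (3.5), G1 and (3.6), the probability of $\tau_j>j+m$ is at most $e^{-(\ell-C\mu)/T}$. On that event, apply the general bound at time $j+m$. The last claim follows because $\ell/\mu$ is large. □

**Proposition 5.2** *For problem (3.1), let $\mathcal M$ be the set of vertices $v$ with $q(v)\ge q(v^i)$ for all $i$. For every $\varepsilon>0$ there is $\delta>0$ such that, under A1 and A2, if*

$$\mu\le\delta,\qquad \mu\,e^{-2(D_0-\varepsilon)/\mu}\le h\le\delta\mu,\qquad c\ge D_0, \tag{5.1}$$

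*then*

$$\mathbb P\Big(X_k\in\bigcup_{v\in\mathcal M}B_v\Big)\to1 .$$

*Proof* The lower bound on $h$ is (3.2). Put

$$J_0=\ell+\mu(\gamma-\log\Lambda),\qquad J(v)=\min_iJ_i(v).$$

For $v\in\mathcal M$ all multipliers are at most $\Lambda$, so $J(v)\ge J_0$. Every other vertex has a multiplier above $\Lambda$, so $J(v)\le J_0-\mu/C$.

We apply Lemma 4.1 with $B_0=\bigcup_{v\in\mathcal M}B_v$ and $U_0=-J_0$. The other sets are the $B_v$ with $v\notin\mathcal M$, and for them $U_v=-J(v)$. Take $H_S=0$ and $\Theta=J_0$, and let $\varepsilon_1$ be a sufficiently small fixed multiple of $\mu$. The numerical hypotheses hold by the preceding bounds and (3.2).

Condition (C1) is Lemma 5.1, and (C2) follows from (3.6).

For (C3), choose $v\in S$ with the largest value of $q$, and choose $i$ with $J_i(v)=J(v)$. This $i$ maximizes $q(v^i)$. Since $v\notin\mathcal M$, we have $q(v^i)>q(v)$, and so $v^i\notin S$. Now (3.7) applies. □

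Proposition 5.2 holds even for a safeguard that knows the solution and restarts next to it after every infeasible step.

We call a safeguard *coordinatewise* if it satisfies A2 and leaves unchanged every coordinate of $Y_k$ that lies in $[\sqrt{h\mu},1-\sqrt{h\mu}]$. Clipping an infeasible trial point to this range is an example.

**Proposition 5.3** *Let $q$ be nonconstant, and let $\omega$ be the difference between its two largest distinct values on $\{0,1\}^d$. Suppose that $\Lambda>2^{d+2}Q^2/\omega$. For every $\varepsilon>0$ there is $\delta>0$ such that, under A1 and (5.1), every coordinatewise safeguard gives*

$$\mathbb P\Big(X_k\in\bigcup_{v\in\arg\max q}B_v\Big)\to1 .$$

*Proof* We first show that changing two coordinates in one excursion is negligible. Let $X_j\in B_v$ and fix a large $L$. Let $\mathcal D$ be the event that, for some $i\ne l$, the event $\mathcal E_i$ occurs and some $Y_k$ with $j\le k<\tau_j$ has $t_l\notin[\mu/L,L\mu]$.

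By (3.5), G1 and Lemma 5.1, we may discard an event of probability at most $e^{-D_0/T}$ and assume that the first exit from $W_v$ occurs within $m$ steps, and that $\tau_j\le j+M_0$. By Lemma 3.2(ii) and (iii), the $i$th noise coordinate then has action at least $\ell-C\mu$ in the first $m$ steps.

The safeguard does not alter coordinate $l$ until it leaves $[\mu/L,L\mu]$. Consider its last earlier visit to $\mathcal C(\Lambda-Q,\Lambda+Q)$. By Lemma 3.2(i) and (iv), the $l$th noise coordinate has action at least $\mu(\log L-C)$ in a block of fixed length starting at that visit. There are at most $M_0$ possible starting times.

The two noise coordinates are independent. So G1 and a union bound give

$$\mathbb P_j(\mathcal D)\le d^2M_0\,e^{-(\ell+\mu\log L-C\mu)/T}+e^{-D_0/T}\le e^{-(\ell+C_2\mu)/T}, \tag{5.2}$$

where $C_2$ is any prescribed constant and $L$ is chosen accordingly. Outside $\mathcal D$, the next visit to $B$ is either in $B_v$, or in some $B_{v^i}$ for which $\mathcal E_i$ has occurred.

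With $J_0$ as before, define

$$U_v=-\frac{2\mu}{\Lambda}q(v),\qquad H(v,v')=J_0-\frac\mu\Lambda\big(q(v)+q(v')\big).$$

Since $\omega\le Q$, we have $\Lambda>2Q$. The bound $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$ gives

$$\big|J_i(v)-\big(H(v,v^i)-U_v\big)\big|\le\mu Q^2/\Lambda^2 . \tag{5.3}$$

Up to this error, the costs are those of a reversible chain whose energy is a *negative* multiple of $q$.

Apply Lemma 4.1 with $B_0$ the union of the $B_v$ over the maximizers of $q$, and with $U_0$ their common value of $U_v$. Let $H_S$ be the least value of $H$ on an edge leaving $S$, and let $a_S$ be the endpoint of that edge in $S$. Take $\Theta=\ell+C\mu$ and $\varepsilon_1=2\mu Q^2/\Lambda^2$.

Condition (C1) is Lemma 5.1. Condition (C2) follows from (3.6), (5.2) and (5.3), and (C3) follows from (3.7) and (5.3). There are at most $2^d$ sets, and every nonmaximizer $v$ satisfies

$$U_v-U_0\ge2\mu\omega/\Lambda>4\cdot2^d\varepsilon_1 .$$

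The condition on $c$ follows from (3.2). □

**Corollary 5.4** *In (3.1), let $q(x)=Q\sum_ix_i$ with $0<Q<\Lambda$. Then $D=D_0$, and the origin is the unique global minimizer, with $f^*=0$. For every $\varepsilon>0$ there is $\delta>0$ such that the following hold under A1 and A2, for $\mu\le\delta$ and $c\ge D+\varepsilon$.*

*(a) If $h\le e^{-(2D+\varepsilon)/\mu}$, then $\mathbb P(f(X_k)\le\varepsilon)\to1$.*

*(b) If $e^{-(2D-\varepsilon)/\mu}\le h\le\delta\mu$, then $X_k$ is within $C\mu$ of the worst vertex $(1,\dots,1)$ with probability tending to one.*

*Proof* Here $f(x)=\sum_if_1(x_i)$, where $f_1(t)=Qt+\Lambda t(1-t)\ge0$ and $\max f_1-f_1(1)=D_0$. Moving the coordinates to zero one at a time shows that $D\le D_0$. Any path from $(1,0,\dots,0)$ to the origin reaches $f\ge\max f_1$, so $D=D_0$.

Each coordinate of a critical point of $w$ solves a cubic equation, so A3 holds with $N=3^d$. Part (a) is Proposition 4.3. Part (b) is Proposition 5.2 with tolerance $\varepsilon/2$, since $\mathcal M=\{(1,\dots,1)\}$. □

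## 6 Conclusions

Under A1–A3, with small $\mu$ and slow enough cooling, the explicit Euler method for the barrier diffusion finds near-optimal points when $h\le e^{-(2D+\varepsilon)/\mu}$. The exponent cannot be improved in general. For larger steps, a safeguard of type A2 does not prevent failure, because the harmful steps are feasible. On concave-penalty 0–1 programs in the range (5.1), these steps make the iteration select local maximizers of the 0–1 objective, and global maximizers under the hypotheses of Proposition 5.3. Projecting every step onto $K_\rho$, with $\rho$ a small multiple of $\mu$, removes the effect.

These results concern one trajectory, fixed $\mu$ and logarithmic cooling. They do not describe the finite runs reported in [12], which use several trajectories and geometric cooling. Plain rejection of infeasible steps falls outside A2. We have not determined the exact threshold for each individual problem, nor whether the factor $2^d$ in Proposition 5.3 is needed.

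## Appendix

Here we prove Lemma 4.1. Put $T=T_k$. On $[k-M,k]$ the temperatures are asymptotically equal to $T$. So (C1)–(C3) hold there with this $T$, after replacing $\varepsilon_1$ by $\varepsilon'=5\varepsilon_1/4$, $\eta$ by $\eta/2$, and $\Theta$ in (C1) by $\Theta+\varepsilon_1$.

Fix $j\in[k-M,k)$. Let $\sigma$ be the first visit to $B_0$ in $(j,k]$, with $\sigma=k+1$ if there is none. For $a\ge1$, put

$$G_a=\mathbb E_j\,\#\{i\in[j,\sigma):X_i\in B_a\},\qquad u_a=G_a\,e^{U_a/T}.$$

Fix a nonempty $S$. List the visits to $B$ from time $j$ onward, and call a maximal string of consecutive visits to $B_S$ a *run*. Call a visit to $B_{a_S}$ *successful* if $B\setminus B_S$ is visited within the next $m$ steps.

Each run contains at most $m$ successful visits. A run that starts before $\sigma$ either begins the list or follows a visit to some $B_b$ with $b\notin S$. In the latter case, $b=0$ is possible only for a visit at time $j$. Counting successful visits with (C3), and runs with (C2), gives

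$$u_{a_S}\,e^{-(H_S+\varepsilon')/T}\le m\,e^{-(H_S-\varepsilon')/T}\Big(e^{\nu_S/T}+\sum_{b\ge1,\ b\notin S}u_b\Big).$$

Here we may always take $\nu_S=H_S$, and we may take $\nu_S=U_0$ if $X_j\in B_0$. For large $k$ it follows that

$$\min_{a\in S}u_a\le e^{3\varepsilon_1/T}\max\Big(e^{\nu_S/T},\ \max_{b\ge1,\ b\notin S}u_b\Big).$$

Arrange the $u_a$ in decreasing order and apply this to each initial segment, starting with the longest. We obtain

$$G_a\le\exp\Big(\frac{\max_{S\ni a}\nu_S-U_a+3N\varepsilon_1}{T}\Big). \tag{A.1}$$

Next split $[j,\sigma)$ at the visits to $B$. Each piece has length at most $M+1\le j$, so (C1) gives

$$\mathbb E_j(\sigma-j)\le\mathbb E_j[(\tau_j-j)\wedge j]+e^{\varepsilon'/T}\sum_{a\ge1}G_a . \tag{A.2}$$

First take $j=k-M$ and $\nu_S=H_S$. By (A.1) and (A.2),

$$\mathbb E_j(\sigma-j)\le e^{(\Theta+(3N+2)\varepsilon_1)/T},$$

which is negligible compared with $M$. Hence $B_0$ is visited during $(k-M,k]$ with probability tending to one.

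Now suppose that $X_j\in B_0$, and take $\nu_S=U_0$. By (A.1), (A.2) and the assumed gap between $U_a$ and $U_0$, we have $\mathbb E_j(\sigma-j-1)\le k^{-\eta'}$ for some $\eta'>0$. Therefore

$$\mathbb P_j(\sigma=k+1)\le\frac{k^{-\eta'}}{k-j}.$$

Sum this over the possible times $j$ of the last visit to $B_0$ before $k$. The probability that $B_0$ is visited during $(k-M,k)$ and yet $X_k\notin B_0$ is at most $k^{-\eta'}(1+\log M)$, which tends to zero. □
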